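Claude

*Autonomous unpublished manuscript*

UDC 519.6

# ON THE NUMBER OF NONDOMINATED GRID POINTS IN SMOOTH STRONGLY CONCAVE VECTOR OPTIMIZATION PROBLEMS

The feasible set of a vector maximization problem is replaced by a regular grid of step $h$, and the dominated nodes are discarded. For $m\ge 2$ strongly concave criteria with Lipschitz gradients on a convex compact set in $\mathbb R^n$, we prove that $O(h^{-\gamma})$ nodes remain, where $\gamma=\sum_{j=0}^{n-1}2^{-\lfloor j/(m-1)\rfloor}$. This worst-case order is attained, and the exponent is less than $2(m-1)$ in every dimension. For the same class we also find the exact worst-case order of the number of $\varepsilon$-nondominated nodes, uniformly in $0\le\varepsilon\le1$.

**Keywords:** vector optimization, grid approximation, epsilon-dominance, size of the Pareto set, geometry of numbers.

## INTRODUCTION

We estimate the size of the answer that the grid method returns for the vector optimization problem

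$$F(x)=(F_1(x),\dots,F_m(x))\to\max_{x\in X\subset\mathbb R^n}.\tag{1}$$

The method evaluates the criteria, possibly with errors, at finitely many nodes. It keeps the nodes that no other node beats in every criterion by more than a tolerance $\varepsilon$.

Norkin [1] gave conditions under which the resulting sets approximate the $\varepsilon$-nondominated solutions of (1) when the limiting tolerance is positive. Schütze et al. [2] bounded the size of an archive of such solutions after it has been thinned out to a prescribed spacing. For random samples from a polytope, the possible growth rates of the expected number of maximal points were found by Baryshnikov [3]. In integer programming, there are algorithms that count the Pareto optima of linear problems [4] and list those of strictly convex quadratic problems [5].

The closest quantitative result known to us is due to Ondes and Hunter [6]. For two convex quadratic objectives they showed that the discrete efficient set lies within $O(\sqrt h)$ of the true one, where $h$ is the dispersion of the nodes. Counting grid nodes in a tube of this radius around a curve gives the estimate $O(h^{-(n+1)/2})$, whose exponent grows with the number of variables.

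How many nodes of a regular grid can actually survive? This is an analogue for Pareto optimality of the question behind Andrews' bound [7] on the number of vertices of a lattice polytope. We answer it, up to a constant factor, for smooth strongly concave criteria and arbitrary convex compact feasible sets. For two criteria and zero tolerance, the exact worst-case exponents in dimensions $1,2,3,4,\dots$ are $1,\ 3/2,\ 7/4,\ 15/8,\dots$

The proof borrows three classical ideas. We split integer points into residue classes, as in the parity proof of the integer Helly theorem [8]. We apply an area argument of Alexandrov–Bakelman–Pucci type [9] to Minty's parametrization of a monotone map [10]. We also follow lattice points along a one-parameter family of convex bodies, as in the parametric geometry of numbers [11].

## PROBLEM SETTING

Let $n\ge1$, $m\ge2$ and $0<h\le1$. The grid approximation of (1) is

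$$F(x)\to\max_{x\in X_h},\qquad X_h=X\cap h\mathbb Z^n.\tag{2}$$

Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, $|\cdot|$ is the Euclidean norm, and $\#$ denotes cardinality. Following [1], we call a node $y\in X_h$ *$\varepsilon$-nondominated* if no $z\in X_h$ satisfies $F(z)>F(y)+\varepsilon\mathbf 1$. The set of such nodes is denoted by $X_h^*(\varepsilon)$. In particular, $X_h^*(0)$ is the weak Pareto set of (2). Vector tolerances and inexact values of the criteria are treated in Remark 1.

The class of problems is described by constants $0<\mu\le L$ and two assumptions.

**A1.** The set $X\subseteq[0,1]^n$ is convex and compact.

**A2.** Each $F_i$ is continuously differentiable near $X$, the function $F_i(x)+\frac\mu2|x|^2$ is concave on $X$, and for all $x,y\in X$

$$|\nabla F_i(x)|\le L,\qquad |\nabla F_i(x)-\nabla F_i(y)|\le L|x-y|.$$

No regularity of the boundary of $X$ and no rank condition on the gradients is imposed. Put $k=m-1$, $Q=\lfloor (n-1)/k\rfloor$ and

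$$G(h,\varepsilon)=\prod_{j=0}^{n-1}\max\Big\{h^{-2^{-\lfloor j/k\rfloor}},\ \frac{\sqrt\varepsilon}{h}\Big\},\qquad \gamma=\sum_{j=0}^{n-1}2^{-\lfloor j/k\rfloor}.\tag{3}$$

Thus $G(h,0)=h^{-\gamma}$. The first $k$ variables contribute $1$ each to $\gamma$, the next $k$ contribute $1/2$ each, and so on, so that $\gamma<2k$. We shall show that the largest value of $\#X_h^*(\varepsilon)$ has order $G(h,\varepsilon)$.

## MAIN RESULTS

Until the end of the proof of Theorem 1, A1–A2 are in force and constants depend only on $n,m,\mu,L$. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if both $u\lesssim v$ and $v\lesssim u$. Singular values are listed in decreasing order and continued by zeros.

It is convenient to measure lengths in grid steps. Put

$$R=1/h,\qquad Y=RX,\qquad f(x)=F(hx)/h^2 .$$

The nodes become the points of $Y\cap\mathbb Z^n$. Each $f_i$ is $\mu$-strongly concave, and its gradient is $L$-Lipschitz and bounded by $LR$. Let $A_y$ be the Jacobian matrix of $f$ at $y$.

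**Definition 1** (balls and their linearizations). Let $B(y,\rho)$ denote the closed balls of the metric

$$d(y,z)=\max\{|y-z|,\ |f(y)-f(z)|^{1/2}\}$$

on $Y$, and let

$$K_y(\rho)=\{w\in\mathbb R^n:\ |w|\le\rho,\ |A_yw|\le\rho^2\}.$$

The $d$-diameter of $Y$ is $O(R)$. Directly from the definition,

$$tK_y(\rho)\subseteq K_y(\sqrt t\,\rho)\quad(0<t\le1),\qquad K_y(t\rho)\subseteq t^2K_y(\rho)\quad(t\ge1).\tag{4}$$

The Taylor estimate $|f(x)-f(y)-A_y(x-y)|\lesssim|x-y|^2$ gives

$$x,z\in B(y,\rho)\ \Longrightarrow\ x-z\in K_y(C\rho).\tag{5}$$

**Definition 2** (local characteristics of the grid). Let $P_y(\rho)$ be the number of integer vectors in $K_y(\rho)$, and let $V_y(\rho)$ be their linear span. Let $a_y(\rho)$ be the number of singular values of the restriction $A_y|_{V_y(\rho)}$ that exceed $\rho$. For $0<s\le r$ put

$$J_y(s,r)=\exp\int_s^r\min\{k,a_y(u)\}\,\frac{du}{u}.$$

This quantity is multiplicative over adjacent intervals, and $1\le J_y(s,r)\le(r/s)^k$.

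Informally, $P_y(\rho)$ bounds the number of nodes in a ball of radius $\rho$. The number $J_y(s,r)^2$ measures into how many balls of radius $s$ the nondominated part of a ball of radius $r$ can split. Lemma 1 shows that these two quantities cannot both be large. Lemmas 2 and 3 justify the interpretation of $J_y$.

We need two facts from the geometry of numbers. Let $K$ be an origin-symmetric convex body and $\Gamma$ a full-rank lattice in a $j$-dimensional Euclidean space. The successive minimum $\nu_i$ is the least $t$ such that $tK$ contains $i$ linearly independent vectors of $\Gamma$. With constants depending only on $j$,

$$\#(K\cap\Gamma)\asymp\prod_{i=1}^j\max\{1,1/\nu_i\},\qquad \nu_1\cdots\nu_j\operatorname{vol}K\asymp\det\Gamma .\tag{6}$$

The upper estimate in the first relation is proved in [12]. The lower one follows by taking integer combinations of vectors attaining the minima, with coefficients at most $1/(j\nu_i)$ in absolute value. The second relation is Minkowski's second theorem [13, Ch. VIII].

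**Lemma 1.** For every $y\in Y$:

1) $P_y(t\rho)\lesssim t^{2n}P_y(\rho)$ for $t\ge1$ and $\rho>0$;

2) if $r>1$, $1/2\le\theta\le1$ and $s=r^\theta$, then $J_y(s,r)\,P_y(s)\lesssim P_y(r)^\theta$.

*Proof.* The first assertion follows from (4) and (6).

For the second, omit the index $y$. Put $j(\rho)=\dim V(\rho)$, and let $r_i$ be the least $\rho$ with $j(\rho)\ge i$. The space $V(\rho)$ is constant on each of the intervals $(0,r_1),[r_1,r_2),\dots,[r_n,\infty)$. On the first interval $P=1$ and $j=a=0$.

On any other interval, let $\sigma_i$ be the singular values of $A|_V$. All successive minima of $K(\rho)\cap V$ are at most $1$, so (6) gives

$$P(\rho)\asymp\frac{\operatorname{vol}(K(\rho)\cap V)}{\det(V\cap\mathbb Z^n)}\asymp\frac1{\det(V\cap\mathbb Z^n)}\prod_{i=1}^{\dim V}\frac{\rho^2}{\max\{\rho,\sigma_i\}} .$$

The logarithm of the last expression has derivative $j(\rho)+a(\rho)$ with respect to $\ln\rho$, except at finitely many points. By the first assertion, $P$ jumps by a bounded factor at each $r_i$. Consequently

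$$P(r)\asymp P(s)\exp\int_s^r\big(j(u)+a(u)\big)\frac{du}u .$$

It follows that $J(s,r)P(s)\lesssim P(r)/D$, where

$$D=\exp\int_s^r j(u)\frac{du}u=\prod_{i:\,r_i\le r}\min\{r/s,\ r/r_i\}.$$

Now let $\nu_i$ be the successive minima of $K(r)$ with respect to $\mathbb Z^n$. Nonzero integer vectors have length at least $1$, so $\nu_i\ge1/r$. If $\nu_i\le1$, then $r_i\le\sqrt{\nu_i}\,r$ by (4). Hence, by (6),

$$P(r)\lesssim\prod_{i:\,r_i\le r}\min\{r,\ (r/r_i)^2\}.$$

Since $r^{1-\theta}=r/s$ and $2(1-\theta)\le1$, we obtain $P(r)^{1-\theta}\lesssim D$. This proves the lemma.

The next statement does not involve the grid. It limits the number of disjoint balls centred at almost nondominated points of a convex set.

**Lemma 2.** There is a constant $C_0\ge1$ with the following property. Let $T\subseteq Y$ be a finite nonempty set of $d$-diameter at most $r$. Put $Z=\operatorname{conv}T$ and $V=\operatorname{span}(T-T)$. Denote the singular values of $A_z|_V$ by $\sigma_i(z)$, and put

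$$I(z,s)=\prod_{i=1}^k\frac{\min\{\max\{\sigma_i(z),s\},\,r\}}{s}.$$

Suppose that finitely many points $y_\alpha\in T$ and numbers $s_\alpha\in(0,r]$ satisfy:

(i) no $x\in Z$ has $f(x)>f(y_\alpha)+3s_\alpha^2\mathbf 1$;

(ii) the balls $B(y_\alpha,C_0s_\alpha)$ are pairwise disjoint.

Then $\sum_\alpha I(z_\alpha,s_\alpha)^{-2}\lesssim1$ for any points $z_\alpha\in B(y_\alpha,2C_0s_\alpha)$.

*Proof.* Let $\Delta=\{\lambda\in\mathbb R^m:\lambda\ge0,\ \sum_i\lambda_i=1\}$ and $\eta=\mu/(2\sqrt m\,L)$. Let $W$ be the open $\eta$-neighbourhood of $\Delta$ in $\mathbb R^m$. We take $C_0^2=\max\{32/\eta,\ 20/\mu\}$.

For $\lambda\in W$ the function $\lambda\cdot f$ is $(\mu/2)$-strongly concave. It therefore has a unique maximizer $x(\lambda)$ on $Z$, and

$$\lambda\cdot\big(f(x(\lambda))-f(x)\big)\ge\tfrac\mu4|x(\lambda)-x|^2,\qquad x\in Z.\tag{7}$$

The value function $g(\lambda)=\lambda\cdot f(x(\lambda))$ is convex, with $\nabla g(\lambda)=f(x(\lambda))$. Adding two instances of (7), we get

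$$(\lambda-\lambda')\cdot\big(f(x(\lambda))-f(x(\lambda'))\big)\ge\tfrac\mu2|x(\lambda)-x(\lambda')|^2.\tag{8}$$

Thus $x(\cdot)$ is Lipschitz, and hence differentiable almost everywhere.

At a point of differentiability write $A=A_{x(\lambda)}$. The Hessian $H=A\,x'(\lambda)$ of $g$ is symmetric and positive semidefinite. It satisfies $H\lambda=0$, because $x(\cdot)$ is constant along rays, and $\lambda\ne0$ on $W$. For $\xi\in\mathbb R^m$ and $v=x'(\lambda)\xi\in V$, inequality (8) yields

$$\tfrac\mu2|v|^2\le\xi\cdot Av\le|(A|_V)^{\mathsf T}\xi|\,|v| .$$

Hence $\xi\cdot H\xi\le\frac2\mu|(A|_V)^{\mathsf T}\xi|^2$. The eigenvalues $\tau_1\ge\dots\ge\tau_m$ of $H$ therefore satisfy

$$\tau_m=0,\qquad \tau_i\le\tfrac2\mu\,\sigma_i(x(\lambda))^2 .\tag{9}$$

For $t>0$ the map $\Phi_t(\lambda)=\lambda+\nabla g(\lambda)/t^2$ is Lipschitz and, by (8), injective. By the area formula, for every Borel set $W'\subseteq W$,

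$$\operatorname{vol}\Phi_t(W')=\int_{W'}D_t\,d\lambda,\qquad D_t=\prod_{i=1}^k(1+\tau_i/t^2).$$

Take any $y\in T$. By (5) and convexity, $Z-y\subseteq K_y(Cr)$, so by the Taylor estimate $f$ varies by $O(r^2)$ on $Z$. Thus $\Phi_r(W)$ has diameter $O(1)$, and

$$\int_W D_r\,d\lambda\lesssim1.\tag{10}$$

By (ii), the sets $W_\alpha=\{\lambda\in W: x(\lambda)\in B(y_\alpha,C_0s_\alpha)\}$ are disjoint. We estimate the contribution of each of them to (10) from below.

Fix $\alpha$, and write $y=y_\alpha$, $s=s_\alpha$ and $g_y(\lambda)=g(\lambda)-\lambda\cdot f(y)\ge0$. By the minimax theorem and (i),

$$\min_{\lambda\in\Delta}g_y(\lambda)=\max_{x\in Z}\min_i\big(f_i(x)-f_i(y)\big)\le3s^2 .$$

Let $\lambda^0\in\Delta$ attain this minimum, and put $t=8s/\eta$. Given $\zeta$ with $|\zeta-\lambda^0|\le\eta/4$, minimize

$$g_y(\lambda)+\tfrac{t^2}2|\lambda-\zeta|^2$$

over the ball $|\lambda-\zeta|\le\eta/2$, which lies in $W$. The value at $\lambda^0$ is at most $5s^2$, and the values on the boundary are at least $8s^2$. So the minimizer $\lambda$ is interior, and

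$$f(x(\lambda))-f(y)=t^2(\zeta-\lambda),\qquad g_y(\lambda)\le5s^2.$$

The first relation gives $|f(x(\lambda))-f(y)|\le32s^2/\eta$. The second, with (7), gives $|x(\lambda)-y|^2\le20s^2/\mu$. Thus $\lambda\in W_\alpha$ and $\Phi_t(\lambda)=\zeta+f(y)/t^2$.

We conclude that $\Phi_t(W_\alpha)$ contains a ball of radius $\eta/4$. Since $s\le t$,

$$\int_{W_\alpha}D_s\,d\lambda\ge\int_{W_\alpha}D_t\,d\lambda\gtrsim1 .$$

For $\lambda\in W_\alpha$ we have $|x(\lambda)-z_\alpha|\le3C_0s$, so $\sigma_i(x(\lambda))\le\sigma_i(z_\alpha)+O(s)$. By (9),

$$\frac{1+\tau_i/s^2}{1+\tau_i/r^2}\le\min\Big\{1+\frac{\tau_i}{s^2},\ \frac{r^2}{s^2}\Big\}\lesssim\frac{\min\{\max\{\sigma_i(z_\alpha),s\},r\}^2}{s^2}.$$

Hence $D_s\lesssim I(z_\alpha,s)^2D_r$ almost everywhere on $W_\alpha$, and so $I(z_\alpha,s_\alpha)^{-2}\lesssim\int_{W_\alpha}D_r\,d\lambda$. Summing over $\alpha$ and applying (10) proves the lemma.

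**Lemma 3.** Let $E>0$. Let $S$ be the set of $y\in Y\cap\mathbb Z^n$ for which no $z\in Y\cap\mathbb Z^n$ has $f(z)>f(y)+E^2\mathbf 1$. If $r\ge E$ and $T\subseteq S$ has $d$-diameter at most $r$, then

$$\sum_{y\in T}\frac1{P_y(E)\,J_y(E,r)^2}\lesssim1.\tag{11}$$

*Proof.* Put $\theta=1/(9C_0^2)$ and $M=\lceil n/\theta\rceil$. At the cost of a factor $M^n$, we may assume that all points of $T$ are congruent modulo $M$.

For such sets we use induction on the dimension $j$ of the affine hull of $T$. The constant may grow at each of the at most $n$ steps. For $j=0$ the sum is at most $1$. Let $j\ge1$, and let $Z$, $V$, $\sigma_i$, $I$ be as in Lemma 2.

For $y\in T$, let $s(y)$ be the least $s\ge E$ such that $T\cap B(y,3C_0s)$ has the same affine hull as $T$. Then $E\le s(y)\le r$. We first check condition (i) of Lemma 2 for $y$ and $s=s(y)$.

The set $T\cap B(y,3C_0s)$ contains points $y,\ y+Mw_1,\dots,y+Mw_j$, where the $w_i$ are integer vectors forming a basis of $V$. On the simplex $\Sigma$ with these vertices, concavity gives $f\ge f(y)-9C_0^2s^2\mathbf 1$. Suppose that $x\in Z$ and $f(x)>f(y)+3s^2\mathbf 1$. On the simplex $\Sigma'=(1-\theta)x+\theta\Sigma\subseteq Y$ we then have

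$$f>f(y)+\big(3(1-\theta)-1\big)s^2\mathbf 1\ge f(y)+E^2\mathbf 1 .$$

The simplex $\Sigma'$ lies in $y+V$ and has edge vectors $\theta Mw_i$, where $\theta M\ge j$. It thus contains a translate of the parallelepiped $\sum_i[0,1]w_i$, and therefore a point of $y+\sum_i\mathbb Zw_i\subseteq\mathbb Z^n$. This contradicts $y\in S$, so (i) holds.

Go through the points $y\in T$ in order of decreasing $s(y)$. Select a point whenever its ball $B(y,C_0s(y))$ misses all balls selected before. This produces points $y_\alpha$ and radii $s_\alpha=s(y_\alpha)$ satisfying (ii), and the sets $T_\alpha=T\cap B(y_\alpha,2C_0s_\alpha)$ cover $T$. We claim that

$$\sum_{y\in T_\alpha}\frac1{P_y(E)\,J_y(E,s_\alpha)^2}\lesssim1.\tag{12}$$

If $s_\alpha=E$, then (5) and the first part of Lemma 1 give $\#T_\alpha\lesssim P_y(E)$ for every $y\in T_\alpha$, and (12) follows. If $s_\alpha>E$, then by the minimality of $s_\alpha$ the affine hull of $T_\alpha$ has dimension less than $j$. The induction hypothesis applies to $T_\alpha$ with $4C_0s_\alpha$ in place of $r$. Since $J_y(s_\alpha,4C_0s_\alpha)\le(4C_0)^k$, we again obtain (12).

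Let $z\in T_\alpha$. The differences of points of $T\cap B(y_\alpha,3C_0s_\alpha)\subseteq B(z,5C_0s_\alpha)$ span $V$. By (5), there is a constant $C_1\ge1$ such that $V\subseteq V_z(u)$ for all $u\ge C_1s_\alpha$. Restriction to a subspace does not increase singular values, so for such $u$ at most $a_z(u)$ of the numbers $\sigma_i(z)$ exceed $u$. Therefore

$$I(z,s_\alpha)=\exp\int_{s_\alpha}^r\#\{i\le k:\sigma_i(z)>u\}\,\frac{du}u\le C_1^k\,J_z(s_\alpha,r).$$

Choose $z_\alpha\in T_\alpha$ minimizing $J_z(s_\alpha,r)$. By (12), the multiplicativity of $J_y$ and Lemma 2,

$$\sum_{y\in T}\frac1{P_y(E)J_y(E,r)^2}\lesssim\sum_\alpha J_{z_\alpha}(s_\alpha,r)^{-2}\lesssim\sum_\alpha I(z_\alpha,s_\alpha)^{-2}\lesssim1 .$$

This proves the lemma.

**Theorem 1** (on the number of $\varepsilon$-nondominated nodes). Under A1–A2, for all $0<h\le1$ and $0\le\varepsilon\le1$,

$$\#X_h^*(\varepsilon)\le C\,G(h,\varepsilon),$$

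where $C$ depends only on $n,m,\mu,L$. In particular, $\#X_h^*(0)\le Ch^{-\gamma}$.

*Proof.* Put $E=\max\{\sqrt\varepsilon R,\ R^{2^{-Q}}\}\le R$. Then $R\,X_h^*(\varepsilon)$ is contained in the set $S$ of Lemma 3, and

$$G(h,\varepsilon)=\prod_{j=0}^{n-1}\max\{R^{2^{-\lfloor j/k\rfloor}},E\}.$$

If $E=R$, then $G=R^n$, while the whole grid has at most $(2R)^n$ nodes. So assume $E<R$, in which case $E>1$. Apply Lemma 3 to $T=S$ with $r=CR$. Since $J_y(R,CR)\lesssim1$, it suffices to prove that for each $y\in S$

$$P_y(E)\,J_y(E,R)^2\lesssim G(h,\varepsilon).\tag{13}$$

Let $\ell$ be the least integer with $R^{2^{-\ell}}\le E$, so that $1\le\ell\le Q$. Put $\rho_q=R^{2^{-q}}$ for $0\le q<\ell$, and $\rho_\ell=E$. Then $\sqrt{\rho_q}\le\rho_{q+1}<\rho_q$. Since $\ell k<n$,

$$G(h,\varepsilon)=E^n\prod_{q=0}^{\ell-1}(\rho_q/E)^k .$$

Define $\pi_q$ by $P_y(\rho_q)=\rho_q^{\pi_q}$, and write $J_q=J_y(\rho_{q+1},\rho_q)$. Lemma 1 and Definition 2 give, respectively,

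$$J_q\lesssim\rho_{q+1}^{\,\pi_q-\pi_{q+1}},\qquad J_q\le(\rho_q/\rho_{q+1})^k .$$

Raise the first estimate to the power $\omega_q=\ln E/\ln\rho_{q+1}\in(0,1]$ and the second to the power $2-\omega_q$, and multiply them. Note that $(\rho_q/\rho_{q+1})^{2-\omega_q}=\rho_q/E$. For $q<\ell-1$ this holds because $\rho_q=\rho_{q+1}^2$, and for $q=\ell-1$ because $\omega_q=1$. Hence

$$J_q^2\lesssim E^{\pi_q-\pi_{q+1}}(\rho_q/E)^k .$$

In the product of these at most $Q$ estimates the exponents of $E$ telescope:

$$P_y(E)\,J_y(E,R)^2\lesssim E^{\pi_0}\prod_{q=0}^{\ell-1}(\rho_q/E)^k .$$

Finally, $P_y(R)\le(3R)^n$, so $E^{\pi_0}=P_y(R)^{\ln E/\ln R}\le3^nE^n$. This gives (13) and proves the theorem.

The order in Theorem 1 is attained already by the location problem

$$X=[0,1]^n,\qquad F_i(x)=-|x-p_i|^2,\qquad p=(p_1,\dots,p_m)\in(0,1)^{nm},\tag{14}$$

which satisfies A1–A2 with $\mu=2$ and $L=2\sqrt n$. For two criteria and $\varepsilon=0$, the idea is to tilt the segment $[p_1,p_2]$ so that its direction has coordinates of orders $1,h^{1/2},h^{3/4},\dots$

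Call a node $y$ *strictly efficient* if for every other node $z$ there is an $i$ with $F_i(y)>F_i(z)$. Such nodes are Pareto optimal in (2) and have pairwise distinct values of $F$.

**Theorem 2** (on the sharpness of the bound). For all $n\ge1$ and $m\ge2$, problem (14) has the following properties.

1) There is $c=c(n,m)>0$ such that for all $0<h\le1$ and $0\le\varepsilon\le1$ some choice of $p$ gives $\#X_h^*(\varepsilon)\ge c\,G(h,\varepsilon)$.

2) Let $\psi(N)>0$ tend to zero, however slowly. For every $p$ in a dense $G_\delta$ subset of $(0,1)^{nm}$ there are infinitely many $N$ such that the grid $X_{1/N}$ has at least $\psi(N)N^\gamma$ strictly efficient nodes.

*Proof.* Fix rational points $p_1^*,\dots,p_m^*\in(0,1)^n$ whose affine hull has dimension $\min\{k,n\}$. Constants in the construction may depend on these points. Let $b$ be their centroid, put $u_i^0=p_i^*-b$, and let $U_0$ be the span of the $u_i^0$.

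Choose an orthogonal decomposition into rational subspaces

$$\mathbb R^n=U_0\oplus\dots\oplus U_Q,\qquad \dim U_q=k\ \ (q<Q),\qquad\dim U_Q=n-Qk\le k.$$

Write $v^q$ for the component of $v$ in $U_q$. The projectors are rational matrices, so all nonzero components of integer vectors have length at least some $\delta_0>0$.

For $q\ge1$ choose $u_1^q,\dots,u_m^q\in U_q$ of length at most $1$ whose convex hull is a neighbourhood of zero in $U_q$. Choose $\kappa\in(0,1/\sqrt n\,]$ so small that the ball of radius $\kappa\sqrt n$ about $b$ lies in $X$ and, for every $q\ge0$, the set $\operatorname{conv}\{u_1^q,\dots,u_m^q\}$ contains the ball of radius $2\kappa$ about zero in $U_q$. Put

$$\beta=\min\{1,\ \kappa\delta_0/(4n)\},\qquad t_q=(\beta h)^{1-2^{-q}}.$$

Then $1=t_0\ge t_1\ge\dots$ and $t_{q+1}^2=\beta h\,t_q$.

Let $\ell\ge1$ be the number of indices $q\in\{0,\dots,Q\}$ with $h^{1-2^{-q}}\ge\sqrt\varepsilon$. Define

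$$p_i=b+\sum_{q<\ell}t_qu_i^q .$$

Since $|p_i-p_i^*|\le n\sqrt h$, these points lie in the open cube for small $h$.

Let $\Pi\subseteq X$ be the set of all $y$ such that $|(y-b)^q|\le\kappa t_q$ for $q<\ell$ and $|(y-b)^q|\le\kappa\sqrt\varepsilon$ for $q\ge\ell$. It is a product of balls with radii of order $\max\{h^{1-2^{-q}},\sqrt\varepsilon\}$. The ratios of these radii to $h$ tend to infinity as $h\to0$, uniformly in $\varepsilon$. Hence, for $h$ below some $h_0>0$, the number of nodes in $\Pi$ has order $h^{-n}\operatorname{vol}\Pi\asymp G(h,\varepsilon)$.

We show that all these nodes belong to $X_h^*(\varepsilon)$. Let $y\in\Pi$ and $z=y+w$ be distinct nodes. Then

$$F_i(y)-F_i(z)=\sum_{q=0}^Q\Big(|w^q|^2-2w^q\cdot(p_i-y)^q\Big).\tag{15}$$

The term with index $q$ is at least $-|(p_i-y)^q|^2$. So for every $i$ the terms with $q\ge\ell$ add up to at least $-n\kappa^2\varepsilon\ge-\varepsilon$. If $w^q=0$ for all $q<\ell$, this already gives $F_i(z)\le F_i(y)+\varepsilon$.

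Otherwise take the least $q<\ell$ with $w^q\ne0$, and choose $i$ with $w^q\cdot u_i^q\le-2\kappa|w^q|$. The earlier terms of (15) vanish. The term with index $q$ is at least $2\kappa t_q|w^q|\ge2\kappa\delta_0h\,t_q$. The terms with indices strictly between $q$ and $\ell$ add up to at least

$$-4n\,t_{q+1}^2=-4n\beta h\,t_q\ge-\kappa\delta_0h\,t_q .$$

Thus $F_i(z)<F_i(y)+\varepsilon$, and $y\in X_h^*(\varepsilon)$. Fixing one configuration $p^*$ for each pair $(n,m)$ gives assertion 1 for $h<h_0$. For $h\ge h_0$ it holds after decreasing $c$, because $X_h^*(\varepsilon)\ne\emptyset$ and $G\le h_0^{-n}$.

If $\varepsilon=0$, then $\ell=Q+1$ and only the second case occurs, so all nodes of $\Pi$ are strictly efficient. Let $O_N$ be the set of $p\in(0,1)^{nm}$ for which $X_{1/N}$ has at least $\psi(N)N^\gamma$ strictly efficient nodes. It is open, since strict efficiency is expressed by finitely many strict inequalities.

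Because $\psi(N)\to0$, for each admissible $p^*$ and all large $N$ the construction gives a point of $O_N$ within $O(N^{-1/2})$ of $p^*$. Admissible configurations $p^*$ are dense. So $\bigcup_{N\ge N_0}O_N$ is open and dense for every $N_0$, and Baire's theorem gives assertion 2. This proves the theorem.

**Remark 1.** In the scheme of [1] the criteria are known only approximately and the tolerance is a vector. Suppose that the errors at the nodes are at most $\delta$ in each criterion, and that the components of the tolerance lie in $[0,\varepsilon]$. Then every retained node belongs to $X_h^*(\varepsilon+2\delta)$. If the true problem satisfies A1–A2 and $\varepsilon+2\delta\le1$, at most $C\,G(h,\varepsilon+2\delta)$ nodes are retained, however irregular the errors are. By (3), this bound has order $h^{-\gamma}$ exactly when

$$\varepsilon+2\delta=O\big(h^{\,2-2^{1-Q}}\big).$$

**Remark 2.** By an affine change of variables, Theorem 1 holds for translates of $h\Gamma$ for any fixed full-rank lattice $\Gamma$, with a constant depending also on $\Gamma$. For $n>2k$ it fails for grids that are only evenly spaced, so it cannot follow from an argument based on dispersion and separation alone.

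To see this, take (14) with affinely independent $p_i$. Choose a ball $\Omega\subset(0,1)^n$ about their centroid whose closure lies in the open cube and misses $p_1$. Move each node in $\Omega$ by at most $h/4$ along the ray from $p_1$ so that $F_1\in ch\mathbb Z$ there, where $c>0$ is small and fixed.

Let $x=\sum_i\lambda_ip_i$ lie in the concentric ball of half the radius, with $\lambda\in\Delta$ and $\lambda_1\ge1/(2m)$. Let a node $y$ of the new grid satisfy $|y-x|^2<ch/(2m)$. If a node $z$ had $F(z)>F(y)$, then

$$0<\lambda\cdot(F(z)-F(y))=|y-x|^2-|z-x|^2<ch/(2m).$$

For small $h$, both $y$ and $z$ would then be moved nodes, so $F_1(z)-F_1(y)\ge ch$. This contradicts the last inequality. Hence all such nodes $y$ survive. Their number has order $h^{-(n+k)/2}$, and $(n+k)/2>\gamma$ when $n>2k$.

**Remark 3.** Strong concavity cannot be weakened to concavity. For $F(x)=(v\cdot x,\,-v\cdot x)$ every node is nondominated.

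## CONCLUSIONS

For smooth strongly concave criteria on a convex compact set, the number of $\varepsilon$-nondominated nodes of a regular grid is at most a constant times the product (3). Squared distances attain this order for every step and every tolerance in $[0,1]$. At zero tolerance the exponent $\gamma$ is also attained, along a subsequence of grids, by a residual set of fixed location problems. It stays below $2(m-1)$ for any number of variables, although our constant depends on the dimension. The arithmetic structure of the grid is essential: for $n>2(m-1)$ the bound can be destroyed by moving nodes by a quarter of a step. We do not know whether the same exponent holds for nonsmooth strongly concave criteria.

1. Norkin B.V. On the approximation of vector optimization problems // Kibernetika i vychislitel'naya tekhnika. — 2015.
2. Schütze O., Coello Coello C.A., Tantar E., Talbi E.-G. Computing a finite size representation of the set of approximate solutions of an MOP. — INRIA Research Report 6492, 2008. — arXiv:0804.0581.
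3. Baryshnikov Yu. On expected number of maximal points in polytopes // Discrete Math. Theor. Comput. Sci. Proc. — 2007. — AH. — P. 227–236.
4. De Loera J.A., Hemmecke R., Köppe M. Pareto optima of multicriteria integer linear programs // INFORMS J. on Computing. — 2009. — 21. — P. 39–48.
5. De Santis M., Eichfelder G. A decision space algorithm for multiobjective convex quadratic integer optimization // Computers & Operations Research. — 2021. — 134. — 105396.
6. Ondes B.E., Hunter S.R. An upper bound on the Hausdorff distance between a Pareto set and its discretization in bi-objective convex quadratic optimization // Optimization Letters. — 2023. — 17. — P. 45–74.
7. Andrews G.E. A lower bound for the volume of strictly convex bodies with many boundary lattice points // Trans. Amer. Math. Soc. — 1963. — 106. — P. 270–279.
8. Bell D.E. A theorem concerning the integer lattice // Studies in Applied Mathematics. — 1977. — 56. — P. 187–188.
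9. Caffarelli L.A., Cabré X. Fully nonlinear elliptic equations. — Providence: AMS, 1995. — Ch. 3.
10. Minty G.J. Monotone (nonlinear) operators in Hilbert space // Duke Math. J. — 1962. — 29. — P. 341–346.
11. Schmidt W.M., Summerer L. Parametric geometry of numbers and applications // Acta Arithmetica. — 2009. — 140. — P. 67–91.
12. Henk M. Successive minima and lattice points // Rend. Circ. Mat. Palermo (2) Suppl. — 2002. — 70. — P. 377–384.
13. Cassels J.W.S. An introduction to the geometry of numbers. — Berlin: Springer, 1959.
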